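\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\pa}{\operatorname{par}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\inn}{\operatorname{int}}
\newcommand{\ICM}{\texttt{ICM}}
\newcommand{\LTM}{\texttt{LTM}}

\title{Adaptive versus Non-Adaptive Influence Maximization\\ on Undirected Linear Threshold Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study adaptive influence maximization with full-adoption feedback under the linear threshold model on undirected graphs, where every neighbor of a vertex $v$ has influence $1/\deg(v)$ on $v$.
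Our first result is that, on any such graph with $n$ vertices, no adaptive policy outperforms the non-adaptive greedy algorithm by more than a factor
$2^{O(\log n\,\log\log\log n/\log\log n)}=n^{o(1)}$.
The bound still holds if seeds must come from a prescribed set and vertices have positive integer weights, with $n$ replaced by the total weight.
In that generality it is tight up to the factor $\log\log\log n$ in the exponent.
Our second result is that the adaptivity gap is unbounded even when there are no weights and every vertex may be seeded.
This answers a question of Chen, Peng, Schoenebeck, and Tao.
In this unweighted and unrestricted setting, we also show that the gap is $O(\log n)$ on regular graphs.
\end{abstract}

\section{Introduction}
In the \emph{influence maximization problem}, we are given a network, a random diffusion process on it, and a budget $k$.
We look for $k$ seeds that infect as many vertices as possible in expectation.
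The two standard processes are the \emph{independent cascade model} (\ICM) and the \emph{linear threshold model} (\LTM).
In both, the greedy algorithm achieves a $(1-1/e)$-approximation~\cite{KKT}.

In the \emph{adaptive} problem with \emph{full-adoption feedback}, seeds are chosen one at a time, and the cascade of each seed is observed before the next is chosen~\cite{GK}.
The \emph{adaptivity gap} compares the best adaptive policy with the best fixed seed set.
Chen, Peng, Schoenebeck, and Tao~\cite{CPST} introduced the \emph{greedy adaptivity gap}, which makes the same comparison for the two greedy algorithms.

Feedback acts differently in the two models.
Under \ICM, an observation can only lower the marginal influence of a vertex.
Under \LTM, a vertex that resists some of its neighbors becomes more likely to follow the others, and these increases multiply along paths.
This effect was used in~\cite{CPST} to show that both gaps are unbounded for a mixture of the two models, and for directed \LTM{} with a prescribed set of seed candidates.
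For \LTM{} itself, both gaps were left open.

The experiments in~\cite{CPST}, like much empirical work, run \LTM{} on undirected networks with edge weights $1/\deg(v)$.
In this paper, we ask how much adaptivity is worth in that model.
We show that it can be worth more than any constant factor, but never a polynomial one.

\subsection{Our Results}
All our theorems concern \LTM{} on undirected graphs with edge weights $1/\deg(v)$ and full-adoption feedback.
Let $N$ be the number of vertices, or their total weight if they have positive integer weights.

As the first result, in Section~\ref{sect:upper}, we show that the optimal adaptive policy is within a factor
$$2^{O(\log N\,\log\log\log N/\log\log N)}$$
of the non-adaptive greedy algorithm, for every graph, budget, and set of seed candidates (Theorem~\ref{thm:main}).
Both the adaptivity gap and the greedy adaptivity gap are therefore $N^{o(1)}$.
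If there are no weights and all vertices are candidates, the factor is also $O((d_{\max}/d_{\min})\log N)$, where $d_{\max}$ and $d_{\min}$ are the extreme degrees (Theorem~\ref{thm:regular}).

The proof traces each infection back to its seed along a random walk that ends at its first self-intersection.
Up to a subpolynomial factor, feedback can raise the influence of a vertex only if the paths to that vertex meet each other often.
In an undirected graph, one of two paths that meet can be reversed to form a cycle.
Paths with a large increase thus pass many opportunities to end in a cycle, and we show that they carry only a small share of the infections.

As the second result, in Section~\ref{sect:lower}, we give two lower bounds.
With vertex weights and prescribed candidates, the adaptivity gap can be $2^{\Omega(\log N/\log\log N)}$ (Theorem~\ref{thm:tight}), so Theorem~\ref{thm:main} is nearly tight in its full generality.
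With neither weights nor restrictions on the seeds, the gap is still unbounded (Theorem~\ref{thm:unbounded}).
In particular, the adaptivity gap of \LTM{} with full-adoption feedback is infinite, which settles one of the open cases in~\cite{CPST}.
We do not determine the growth rate in this last setting.

\subsection{Related Work}
For \ICM{} with full-adoption feedback, Golovin and Krause~\cite{GK} proved adaptive submodularity, and Chen and Peng~\cite{CP} bounded the adaptivity gap on arborescences and bipartite graphs.
D'Angelo, Poddar, and Vinci~\cite{DPV} proved the general bound $\lceil n^{1/3}\rceil$.
De Azevedo and Hennebelle~\cite{AH} recently obtained $O(\log n/\log\log n)$, as well as $5\sqrt k$ for undirected graphs, and asked about \LTM.
These general bounds use the fact that feedback never increases a marginal influence.
Myopic feedback, which we do not consider, was treated by Peng and Chen~\cite{PC}.

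For \LTM, Fujii and Sakaue~\cite{FS} bounded the gap by $2$ on one-directional bipartite graphs, and showed that their adaptive submodularity ratio can be arbitrarily small on other graphs.
The closest result to ours is the lower bound $2^{\Omega(\log n/\log\log n)}$ for directed graphs with prescribed candidates~\cite[Lemma~4.5]{CPST}.
Our Theorem~\ref{thm:tight} realizes the tree from that lemma inside an undirected graph.
Non-adaptive \LTM{} on undirected graphs was studied in~\cite{ST,STY}, and the random-walk view of the model is standard there.
We are not aware of an earlier analysis of its adaptivity gap.

Some of our tools have antecedents elsewhere.
Lemma~\ref{lem:exp} is Khas'minskii's lemma~\cite{Kh}.
Lemma~\ref{lem:max} is an \LTM{} analogue of the percolation inequality conjectured by Kozma and Nitzan~\cite{KN}, which plays a similar role in~\cite{AH}.
Proposition~\ref{prop:inflated} adapts the method of bounding upper tails by counting disjoint tuples (see~\cite{JR}).
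Table~\ref{tab} summarizes our results.

\begin{table}[h]
\centering\small
\begin{tabular}{|l||l|l|}
\hline
undirected \LTM, full-adoption & lower bound & upper bound\\
\hline\hline
vertex weights, prescribed candidates & $2^{\Omega(\log N/\log\log N)}$ & $2^{O(\log N\log\log\log N/\log\log N)}$\\
\hline
plain instances & unbounded & $2^{O(\log N\log\log\log N/\log\log N)}$\\
\hline
plain instances on regular graphs & --- & $O(\log N)$\\
\hline
\end{tabular}
\caption{Bounds on the adaptivity gap. Plain instances have no vertex weights and no restriction on seeds. The upper bounds also hold for the greedy adaptivity gap.}
\label{tab}
\end{table}

\section{Preliminaries}
Throughout, $G=(V,E)$ is a simple undirected graph with $n$ vertices, none of them isolated, and $d(v)$ is the degree of $v$.
Paths have distinct vertices and may consist of a single vertex.

\subsection{Linear Threshold Model on Undirected Graphs}
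We use the live-edge form of the model~\cite{KKT}.

\begin{definition}
Each vertex $v$ independently chooses a uniformly random neighbor $\pa(v)$, its \emph{parent}.
The \emph{trail} of $u$ is the path $u,\pa(u),\pa(\pa(u)),\ldots$, ended just before a vertex is repeated.
The trail \emph{closes} at that repeated vertex.
A seed set infects $u$ if it meets the trail of $u$.
\end{definition}

A trail is a simple random walk ended at its first self-intersection.
Given an initial part ending at $x$, the remainder is distributed as a fresh trail from $x$, cut when it meets that initial part.
We use this without further mention to bound the remainder by a fresh trail.

An instance also specifies positive integer weights $\omega(v)$ with sum $N$, a set $\overline V\subseteq V$ of candidates, and a budget $1\leq k\leq|\overline V|$.
It is \emph{plain} if $\omega\equiv1$ and $\overline V=V$.
The expected weight infected by $S$ is denoted by $\sigma(S)$, and $\sigma$ is monotone and submodular~\cite{KKT}.
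The greedy algorithm adds a candidate of largest marginal gain $k$ times, and outputs $S^g(k)$.

\subsection{Adaptive Policies and Adaptivity Gaps}
A policy, possibly randomized, chooses seeds $v_1,\ldots,v_k\in\overline V$ in turn.
Let $A_t$ be the set infected by the first $t$ seeds.
After round $t$, the policy learns $\pa(v)$ for every $v$ with $\pa(v)\in A_t$.
Let $\OPT$ be the maximum of $\E[\omega(A_k)]$ over all policies.

\begin{definition}
The \emph{adaptivity gap} of an instance is $\OPT/\max_{S\subseteq\overline V,|S|\leq k}\sigma(S)$.
Its \emph{greedy adaptivity gap} is the value of the policy that always takes a candidate of largest conditional marginal gain, divided by $\sigma(S^g(k))$.
\end{definition}

Both gaps are at most $\OPT/\sigma(S^g(k))$.

Let $\F_t$ consist of the policy's random bits and the feedback up to round $t$.
Let $G_t=G-A_t$, let $d_t(x)$ be the number of uninfected neighbors of $x$, and let $a_t(x)=1-d_t(x)/d(x)$.
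Given $\F_t$, the uninfected vertices choose their parents independently and uniformly among their neighbors in $G_t$.
For a path $P=(x_0,\ldots,x_\ell)$, put
$$\mu_t(P)=\prod_{i<\ell}\frac1{d_t(x_i)}\quad\text{if $P$ avoids $A_t$},\qquad \mu_t(P)=0\quad\text{otherwise}.$$
The \emph{winning path} of a vertex $u\in A_{t+1}\setminus A_t$ is the part of its trail from $u$ to $v_{t+1}$.
Given $\F_t$, a path $P$ ending at $v_{t+1}$ wins in round $t+1$ with probability $\mu_t(P)$.

If $D\subseteq D'$ are fixed sets and every vertex of $D$ has a neighbor in $D'$, then
\begin{equation}\label{eq:likelihood}
\E\Big[\prod_{x\in D}\frac{d(x)}{d_t(x)}\ ;\ D'\cap A_t=\emptyset\Big]\leq1.
\end{equation}
Indeed, fix such a neighbor for each $x\in D$.
The probability that all these neighbors are chosen as parents and $D'$ avoids $A_t$ is at most $\prod_{x\in D}1/d(x)$.
Conditioning on $\F_t$ gives~\eqref{eq:likelihood}.

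We also need the following standard estimate.

\begin{lemma}\label{lem:exp}
Let $\xi_0,\xi_1,\ldots$ be non-negative and adapted to a filtration $(\mathcal G_i)$, and suppose that $\E[\sum_{j\geq i}\xi_j\mid\mathcal G_i]\leq\kappa$ for all $i$.
With $S_i=\xi_0+\cdots+\xi_i$, we have $\E[e^{S_\infty/2\kappa}]\leq2$ and $\E[\sum_i\xi_ie^{S_i/2\kappa}]\leq4\kappa$.
\end{lemma}
\begin{proof}
Summing over ordered tuples of indices, the largest index first, gives $\E[S_\infty^r]\leq r!\,\kappa^r$.
This yields the first bound.
Since $\xi_i\leq\kappa$, we have $\xi_ie^{S_i/2\kappa}\leq2\kappa\sqrt e\,(e^{S_i/2\kappa}-e^{S_{i-1}/2\kappa})$, and the second bound follows.
\end{proof}

\section{Upper Bounds on the Adaptivity Gaps}
\label{sect:upper}
In this section, we compare the optimal policy with the non-adaptive greedy algorithm.

\begin{theorem}\label{thm:main}
For \LTM{} on an undirected graph with full-adoption feedback, any positive integer vertex weights with sum $N$, any candidate set, and any budget $k$,
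$$\OPT\leq2^{O(\log N\,\log\log\log N/\log\log N)}\,\sigma(S^g(k)).$$
\end{theorem}

\begin{theorem}\label{thm:regular}
If the instance is plain and all degrees lie in $[d_{\min},d_{\max}]$, then
$\OPT\leq O\big((d_{\max}/d_{\min})\log n\big)\,\sigma(S^g(k))$.
\end{theorem}

Fix an optimal policy.
Section~\ref{sect:trails} proves three properties of trails.
Section~\ref{sect:reversal} reduces the problem to vertices of small influence and proves Theorem~\ref{thm:regular}.
Section~\ref{sect:stages} cuts winning paths into stages and bounds the contribution of typical paths.
Section~\ref{sect:atypical} shows that the other paths are rare, and concludes Theorem~\ref{thm:main}.

\subsection{Three Properties of Trails}
\label{sect:trails}
The first lemma says that a trail seldom reaches a vertex whose prospects are much better than those of its starting point.

\begin{lemma}\label{lem:max}
Fix $B\subseteq V$ and $f:V\to\mathbb R_{\geq0}$, and stop every trail at its first vertex in $B$.
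Let $\varphi(x)$ be the expected sum of $f$ over the stopped trail of $x$.
For every $\theta>0$, the stopped trail of $u$ contains a vertex with $\varphi\geq\theta$ with probability at most $4\varphi(u)/\theta$.
\end{lemma}
\begin{proof}
Let $\mathcal E_\theta$ be this event, and let $y_\theta$ be the first such vertex.
Let $z$ be the vertex at which the stopped trail closes, if it does.
Given the trail up to $y_\theta$, its remainder agrees with a fresh trail from $y_\theta$ until it steps to a vertex $z$ that precedes $y_\theta$.
From then on, the fresh trail collects at most $\varphi(z)$ in expectation.
Since $\varphi(y_\theta)\geq\theta$, we obtain
$$\E\big[\theta-\varphi(z)\one\{z\text{ precedes }y_\theta\}\ ;\ \mathcal E_\theta\big]\leq\varphi(u).$$
The integrand is non-negative.
Suppose $\mathcal E_\theta$ occurs.
If $z$ precedes $y_{\theta/2}$, the integrand is at least $\theta/2$.
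Otherwise, the integrand of the same inequality for $\theta/2$ equals $\theta/2$.
Each case thus has probability at most $2\varphi(u)/\theta$.
\end{proof}

The second lemma says that a vertex seldom stays uninfected while most of its neighbors are infected.
It is important that the bound is relative to the infection probability.

\begin{lemma}\label{lem:rank}
Let $s$ be the vertex reached by the trail of $u$ at a stopping time, if that time occurs, and let $Q$ be the trail up to $s$.
For $\varepsilon\leq1/2$,
$$\Pr\big[\exists t:\ Q\text{ avoids }A_t\text{ and }d_t(s)\leq\varepsilon d(s)\big]\leq2\varepsilon\Pr[u\in A_k].$$
\end{lemma}
\begin{proof}
Condition on $Q$, on the policy's random bits, and on all parents except $\pa(s)$, which remains uniform.
Run the policy as if $s$ had no parent, extending it arbitrarily on impossible feedback.
This run agrees with the real one as long as $Q$ is uninfected in the real one.
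Order the neighbors of $s$ by their infection times in this run, placing those never infected last.
The event in question requires $\pa(s)$ to be among the last $\varepsilon d(s)$ of them, so its conditional probability is at most $\varepsilon$.
If that probability is positive, this run infects at least half of the neighbors of $s$.
Whenever $\pa(s)$ is one of these, the real run infects a vertex of $Q$, and hence $u$.
\end{proof}

The third lemma says that independent trails have few vertices in common.
It fails for directed graphs.

\begin{lemma}\label{lem:overlap}
In an undirected graph with at most $N$ vertices, let $q(x,y)$ be the probability that $y$ is on the trail of $x$.
For every $u$, with probability at least $1-N^{-10}$ the trail $P$ of $u$ satisfies $\max_z\sum_{y\in P}q(z,y)=O(\log^4N)$.
\end{lemma}
\begin{proof}
It suffices to show that $\sum_yq(x,y)^2=O(\log^3N)$ for every $x$.
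By Cauchy--Schwarz, Lemma~\ref{lem:exp} then applies to the values of $q(z,\cdot)$ along $P$ with $\kappa=O(\log^3N)$, and a union bound over $z$ finishes the proof.

Fix $Y\subseteq V$ and $1\leq r\leq2N$.
The random walk watched only on $Y$ is reversible with respect to $d$.
Run it from $y\in Y$ for $r$ steps or until it repeats a vertex, and let $q_r(y,z)$ be the probability that it visits $z$.
Call $y$ \emph{crowded} if two independent such runs share a vertex other than $y$ with probability at least $1/5$.
Let $Y'$ be the set of uncrowded vertices of $Y$.

We first claim that $\sum_{z\in Y'}q_r(y,z)^2\leq2$ for all $y\in Y'$.
Let $\beta$ be the maximum over $y\in Y'$ of this sum without the term $z=y$.
For a maximizing $y$, let $X$ count the vertices of $Y'\setminus\{y\}$ shared by the two runs.
Then $\E[X]=\beta$.
A run visits both $z$ and $z'$ with probability at most $q_r(y,z)q_r(z,z')+q_r(y,z')q_r(z',z)$, so $\E[X^2]\leq\beta+4\beta^2$.
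If $\beta\geq1$, the second moment inequality gives $\Pr[X>0]\geq1/5$, a contradiction.

Next we claim that, for some $K=O(\log N)$, any given trail has at most $Kr$ crowded vertices with probability at least $1-N^{-2}$.
Let $\mathcal A(x,x')$ be the total probability of the self-avoiding $2r$-step paths of the watched walk from $x$ to $x'$, where a path is multiplied by $\tau=\sqrt{5/4}$ if its midpoint is crowded.
Let $X_r,X_r'$ be the endpoints of two independent $r$-step watched walks from $y$.
By reversibility and Cauchy--Schwarz, in $\ell^2(Y,d)$,
\begin{align*}
\langle f,\mathcal Af'\rangle
&=\sum_{y\in Y}d(y)\,\tau^{\one\{y\text{ crowded}\}}\,\E_y\big[f(X_r)f'(X_r')\ ;\ \text{the two walks form a path}\big]\\
&\leq\sum_{y\in Y}d(y)\sqrt{\E_y[f(X_r)^2]\,\E_y[f'(X_r')^2]}\ \leq\ \|f\|\,\|f'\|.
\end{align*}
Hence $(\mathcal A^i\one)(x)\leq N$ for all $i$ and $x$.
Cut the watched walk into windows of $2r$ steps, starting at one of $2r$ offsets.
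The probability that the first $i$ windows are self-avoiding and have at least $K'$ crowded midpoints is at most $N\tau^{-K'}$.
Every visit of the trail to $Y$, except the first $r$ and the last $r$, is a midpoint for some offset.
A union bound over the offsets and $i\leq N$ proves the claim.

Now let $r_0\in[N,2N)$ be a power of two, let $r_j=r_0/2^j$, and let $Y_0=V$.
While $r_j\geq1$, let $Y_{j+1}$ be the set of crowded vertices for $(Y_j,r_j)$.
Except with probability $N^{-2}$, the trail of $x$ visits $Y_j$ at most $2Kr_j$ times.
Cover its visits to $Y_j\setminus Y_{j+1}$ by stretches, each starting at the first uncovered visit and including the next $r_j$ visits to $Y_j$.
The expected number of stretches is $O(K)$.
By the first claim and the triangle inequality, the Euclidean norm of $q(x,\cdot)$ on $Y_j\setminus Y_{j+1}$ is $O(K)$.
The last set in the sequence receives $O(K)$ visits in expectation.
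Summing over the $O(\log N)$ sets gives the required bound.
\end{proof}

\subsection{Path Reversal and Nearly Regular Graphs}
\label{sect:reversal}
Let $S=S^g(k)$, and let $U$ be the set of vertices that $S$ infects with probability less than $1/2$.
The \emph{$U$-trail} of a vertex is its trail, ended just before it leaves $U$.
For $v\in U$, define
$$Z(v)=\sum_{P=(x_0,\ldots,v)\subseteq U}\omega(x_0)\mu_0(P)\qquad\text{and}\qquad h(v)=\frac{Z(v)}{d(v)}.$$
Then $1\leq Z(v)\leq N$.
If $\overline P$ is the reverse of a path $P=(x_0,\ldots,v)$ in $G_t$, then
\begin{equation}\label{eq:reverse}
\mu_t(P)=\mu_t(\overline P)\,\frac{d_t(v)}{d_t(x_0)}.
\end{equation}
Taking $t=0$ shows that $h(v)$ is the expected sum of $\omega/d$ over the $U$-trail of $v$.
In particular, Lemma~\ref{lem:max} applies to $h$.

\begin{proposition}\label{prop:reduce}
The vertices whose winning paths are not contained in $U$ have expected weight at most $8\sigma(S)$.
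Every candidate $v\in U$ has $Z(v)\leq2\sigma(S)/k$.
\end{proposition}
\begin{proof}
For the first claim, apply Lemma~\ref{lem:max} with $B=S$, $f=\one_S$, and $\theta=1/2$.
For the second, a trail that reaches $v$ inside $U$ has avoided $S$ so far, and it goes on to meet $S$ with probability less than $1/2$.
Thus $Z(v)/2\leq\sigma(S\cup\{v\})-\sigma(S)$.
By submodularity, this is at most each of the $k$ greedy gains.
\end{proof}

When the degrees are comparable, reversal alone suffices, because the sum of $1/d$ along a trail has light tails.

\begin{proof}[Proof of Theorem~\ref{thm:regular}]
We have $h\leq\kappa:=2\sigma(S)/(kd_{\min})$ on $U$.
By Lemma~\ref{lem:exp}, the sum of $1/d$ over a $U$-trail exceeds $8\kappa\ln n$ with probability at most $2n^{-4}$.
By Lemma~\ref{lem:rank} with $s=u$, the expected number of vertices $u$ infected in some round $t+1$ with $d_t(u)\leq d(u)/8$ is at most $\OPT/4$.
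By~\eqref{eq:reverse}, every other path in $U$ satisfies $\mu_t(P)\leq8d_{\max}\,\mu_t(\overline P)/d(x_0)$.
Here $\mu_t(\overline P)$ is the probability that the trail of $v_{t+1}$ in $G_t$ begins with $\overline P$.
Along any such trail, the terms $1/d(x_0)$ that we count add up to at most $8\kappa\ln n$.
Therefore,
$$\OPT\leq8\sigma(S)+2n^{-3}+\OPT/4+64k\,d_{\max}\,\kappa\ln n.\qedhere$$
\end{proof}

\subsection{Stages of a Winning Path}
\label{sect:stages}
In general, $h$ may grow polynomially along a reversed winning path.
By Lemma~\ref{lem:max}, growth by a factor $R$ has probability $O(1/R)$ in $G$.
We cut the path into $O(\log N/\log\log N)$ stages, and show that a similar bound holds in $G_t$ for most of them.

From now on, $N$ is sufficiently large and all paths lie in $U$.
Set
$$L=\log_2N,\qquad g=\Big\lfloor\frac{\log_2L}8\Big\rfloor,\qquad T=\frac Lg,\qquad p=6g^2,\qquad b=\frac{16^{-g}}{p^2}.$$
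The \emph{class} of $x\in U$ is $\cl(x)=\lfloor\log_{16}(N/h(x))\rfloor\in[0,L/2]$.
Group the classes into \emph{bands} of $g$ consecutive classes.
There are at most $T$ bands.

Let $P=(x_0,\ldots,x_\ell)$ and $v=x_\ell$.
A vertex of $P$ is a \emph{record} if its class exceeds the classes of all earlier vertices.
The first and the last record in each band are \emph{checkpoints}.
The \emph{type} of $P$ is the set of classes of its checkpoints.

\begin{definition}
Two consecutive checkpoints with classes $c$ and $c'\geq c+2$ define a \emph{stage}.
It is \emph{inner} if they lie in the same band, and \emph{outer} otherwise.
A \emph{crossing} for the stage is a path $e=(y_0,\ldots,y_r)$ with $\cl(y_0)=c'$ and $\cl(y_r)\leq c$, whose interior $\inn(e)=\{y_1,\ldots,y_{r-1}\}$ has classes strictly between $c$ and $c'$.
For an outer stage, we require $r=1$.
Put
$$\nu_t(e)=\frac1{d(y_0)}\prod_{y\in\inn(e)}\frac1{d_t(y)}\qquad\text{and}\qquad\kappa=100\cdot16^{c-c'}.$$
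There is also a \emph{final} stage.
Its crossings are the single vertices $y$ of class $\cl(x_0)$, with $\nu_t(y)=\omega(y)/d(y)$, and its $\kappa$ is $N16^{-\cl(x_0)}$.
In all cases, $\nu_t(e)=0$ if $e$ meets $A_t$.
\end{definition}

On leaving the checkpoint of class $c'$, the reversed path $\overline P$ follows a crossing, which we call its \emph{own crossing}.
For an outer stage, this holds because the two checkpoints are consecutive records.
In the final stage, the own crossing is $x_0$.
Thus $\overline P$ splits into at most $2T$ \emph{segments}, one per stage.
Each segment is a \emph{stem}, possibly a single vertex, followed by the own crossing.
The \emph{mass} of a segment at time $t$ is $\mu_t(\text{stem})\,\nu_t(\text{own crossing})$.
By~\eqref{eq:reverse},
\begin{equation}\label{eq:factor}
\omega(x_0)\mu_t(P)\leq d(v)\prod_{\text{checkpoints }s}\frac{d(s)}{d_t(s)}\prod_{\text{segments}}\text{mass}.
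\end{equation}
The exponents in the values $\kappa$ telescope, apart from at most $2T$ gaps of size one, and $\cl(v)$ is at most the class of the last checkpoint.
Hence
\begin{equation}\label{eq:kappa}
d(v)\prod_{\text{stages}}\kappa\leq2^{O(T)}Z(v).
\end{equation}

We compare the own crossing with the crossings that could have been taken instead.
An \emph{option} of a stage is a crossing that starts at a vertex $y$ of the stem and otherwise avoids the part of $\overline P$ from $v$ to $y$.
For a vertex set $D$, let
$$\chi_t(e,D)=1-\prod_{y\in\inn(e)\cap D}(1-a_t(y)).$$
This measures how much $e$ meets $D$ at vertices affected by feedback.
It is monotone and subadditive in $D$.
An option $e$ starting at $y$ is \emph{quiet} at time $t$ if
$$\sum_{e'}\nu_t(e')\chi_t(e',\inn(e))\leq b,$$
where $e'$ ranges over the options starting at $y$ or earlier on the stem.
For each stage, let
$$X=\sum_{\text{options }e}\nu_0(e)\qquad\text{and}\qquad Y_t=\sum_{\text{quiet options }e}\nu_t(e).$$
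For an inner stage, let $m$ be the number of its crossings that occur as subpaths of its segment.

\begin{definition}
At time $t$, a stage is \emph{noisy} if $\sum_{\text{options }e}\nu_t(e)\chi_t(e,P)>b$.
It is \emph{inflated} if it is not noisy and $Y_t>4X+\kappa$.
A path $P$ that avoids $A_t$ is \emph{typical} at time $t$ if the following hold.
\begin{enumerate}
\item[(T1)] $\sum_{\text{stages}}X/\kappa\leq12L$ and $\sum_{\text{inner stages}}m\leq12L$.
\item[(T2)] $\prod_{\text{checkpoints }s}d(s)/d_t(s)\leq g^{2T}e^{8T}$.
\item[(T3)] Fewer than $L/g^2$ stages are inflated.
\item[(T4)] Fewer than $L/g^2$ stages are noisy.
\end{enumerate}
\end{definition}

Only inner stages can be noisy or inflated, since other crossings have no interior.
If a stage is not noisy, its own crossing is quiet.
The next proposition bounds the mass of one stage.

\begin{proposition}\label{prop:stage}
Fix a type, a stage, and the part of $\overline P$ before that stage.
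The following bounds hold for sums over the possible segments.
\begin{enumerate}
\item[(a)] At time $0$, $\sum\text{mass}\cdot e^{X/2\kappa}\leq4\kappa$. For an inner stage, also $\sum\text{mass}\cdot2^m\leq4\kappa$.
\item[(b)] At time $t$, the segments with a quiet own crossing and $Y_t\leq\xi$ have total mass at most $\xi$.
\item[(c)] At time $t$, the segments of an inner stage with a given $m$ have total mass at most $1$.
\end{enumerate}
\end{proposition}
\begin{proof}
For (a), continue the fixed part as a $U$-trail in $G$.
Let $\xi_j$ be the sum of $\nu_0$ over the options starting at the $j$-th vertex of the continuation.
Unless the stage is final, $\xi_j$ is the conditional probability that the trail begins a crossing there.
By Lemma~\ref{lem:max}, a trail from class $c'$ reaches a class at most $c$ with probability at most $\alpha:=64\cdot16^{c-c'}\leq1/4$.
So, from any point, at least $i$ further crossings begin with probability at most $\alpha^i$.
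The hypothesis of Lemma~\ref{lem:exp} follows, since $\sum_{i\geq1}\alpha^i\leq\kappa$.
For the final stage, it follows from $h\leq\kappa$ on the class of $x_0$.
The first bound is now the second bound of that lemma.
The other bound in (a) holds because $\sum_{i\geq1}(2\alpha)^i\leq4\kappa$.

For (b), continue the fixed part as a $U$-trail in $G_t$.
Let $\xi_j$ be the sum of $\nu_t$ over the quiet options starting at its $j$-th vertex, which depends only on the trail up to that vertex.
The total mass is at most $\E[\sum_j\xi_j\one\{\xi_0+\cdots+\xi_j\leq\xi\}]\leq\xi$.

For (c), each segment ends when its $m$-th crossing ends, so none is a proper prefix of another.
The mass of each is at most the probability that the walk in $G_t$ follows it.
\end{proof}

Multiplying these bounds shows that feedback increases the probability of typical paths by only a subpolynomial factor.

\begin{proposition}\label{prop:typical}
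For every history up to round $t$ and every $v\in U$, the sum of $\omega(x_0)\mu_t(P)$ over the typical paths $P$ ending at $v$ is at most $2^{O(T\log g)}Z(v)$.
\end{proposition}
\begin{proof}
Call a stage \emph{exceptional} if it is noisy or inflated.
Give an exceptional stage the index $K=m$, and any other stage the index $K=\lceil X/\kappa\rceil\geq1$.
By (T1), the at most $2T$ indices have sum at most $25L=25gT$.
Hence their product is $2^{O(T\log g)}$.
The type, the set of exceptional stages, and the indices can also be chosen in $2^{O(T\log g)}$ ways.

Fix these data and sum over the segments one stage at a time.
By Proposition~\ref{prop:stage}(b), an unexceptional stage contributes at most $5K\kappa$.
By part (c), an exceptional stage contributes at most $1\leq16^g\kappa$.
By (T3) and (T4), the factors $16^g$ multiply to at most $16^{2T}$.
Now apply (T2), \eqref{eq:factor}, and~\eqref{eq:kappa}.
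\end{proof}

\subsection{Atypical Paths Are Rare}
\label{sect:atypical}
We say that a vertex infected in round $t+1$ \emph{violates} one of the conditions (T1)--(T4) if its winning path lies in $U$ and violates that condition at time $t$.

\begin{proposition}\label{prop:easy}
The expected weight of the vertices violating (T1) is at most $2N^{-2}$.
For (T2), it is at most $\OPT/4$.
\end{proposition}
\begin{proof}
There are at most $N$ endpoints and at most $N$ types.
By Proposition~\ref{prop:stage}(a), \eqref{eq:factor}, and~\eqref{eq:kappa},
$$\sum_P\omega(x_0)\mu_0(P)\exp\Big(\sum_{\text{stages}}\frac X{2\kappa}\Big)\leq2^{O(T)}N^3\leq N^4.$$
The same holds with $2^{\sum m}$ in place of the exponential.
A path wins with probability at most $\mu_0(P)$, so the first claim follows.

Fix a vertex $u$.
For each class $c$, let $s$ be the first vertex of class at least $c$ on the $U$-trail of $u$.
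Let $H_c$ be the largest value of $\max\{0,\ln(d(s)/(g\,d_t(s)))\}$ over the times $t$ at which the trail up to $s$ is uninfected.
Let $H_c=0$ if $s$ does not exist.
Integrating Lemma~\ref{lem:rank} gives $\E[H_c]\leq(2/g)\Pr[u\in A_k]$.
If $u$ violates (T2), then $\sum_cH_c>8T$.
By Markov's inequality, this has probability at most $\Pr[u\in A_k]/4$.
\end{proof}

An inflated stage has many nearly disjoint options.
We show that this is very unlikely to happen in many bands at once.

\begin{proposition}\label{prop:inflated}
The expected weight of the vertices violating (T3) is at most $N^{-2}$.
\end{proposition}
\begin{proof}
Fix $P$ and $t$.
For an inner stage, sum over the $p$-tuples of its options to define
$$\Phi=\sum_{e_1,\ldots,e_p}\ \prod_{j=1}^p\nu_t(e_j)\Big(1-\chi_t\big(e_j,\,P\cup\inn(e_1)\cup\cdots\cup\inn(e_{j-1})\big)\Big).$$
Suppose the stage is inflated.
Draw $p$ quiet options independently, with probabilities $\nu_t(e)/Y_t$.
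Since the stage is not noisy, $\chi_t(e_j,P)$ has mean at most $b/Y_t$.
For $i\neq j$, the quantity $\chi_t(e_j,\inn(e_i))$ is symmetric in the two options, and one of them starts no later than the other.
By quietness, its mean is at most $2b/Y_t$.
As $Y_t>\kappa\geq2p^2b$, we get
$$\Phi\geq Y_t^p\Big(1-\frac{p^2b}{Y_t}\Big)\geq\frac{Y_t^p}2\geq(2X)^p.$$

Let $I$ be a set of inner stages of $P$, and expand $\mu_t(P)\prod_I\Phi$.
Options of different inner stages have their interiors in different bands.
Within a stage, the factors $1-\chi_t$ turn $1/d_t(y)$ into $1/d(y)$ whenever $y$ lies on $P$ or in the interior of an earlier option.
So each vertex $y$ contributes the factor $1/d_t(y)$ at most once to each term.
By~\eqref{eq:likelihood},
$$\E\Big[\mu_t(P)\prod_I\Phi\Big]\leq\mu_0(P)\prod_IX^p.$$
Each $X$ is positive, because the own crossing is an option.
Therefore,
$$\E[\mu_t(P)\,;\ \text{all stages in $I$ are inflated}]\leq2^{-p|I|}\mu_0(P).$$
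For $|I|\geq L/g^2$, the factor is at most $N^{-6}$.
There are at most $N$ sets $I$ and at most $N$ rounds, and $\sum_P\omega(x_0)\mu_0(P)\leq N^2$.
\end{proof}

It remains to handle noisy stages.
An option that meets $P$ is a way in which the trail of $x_0$ could have closed before reaching the seed.
If the meeting vertex has infected neighbors, it is also a place where the trail could have been infected earlier.
We use the second observation once, to obtain a bound proportional to the infection probability.
We then use the first observation repeatedly, to make that bound small.

\begin{proposition}\label{prop:noisy}
Each vertex $u$ violates (T4) with probability at most $o(1)\cdot(\Pr[u\in A_k]+N^{-2})$, where $o(1)$ depends only on $N$.
\end{proposition}
\begin{proof}
Let $x_0,x_1,\ldots$ be the $U$-trail of $u$.
Call $x_i$ \emph{leading} if no earlier vertex lies in a band whose index exceeds that of $x_i$ by two or more.
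Let $\mathcal E_i$ be the event that $x_i$ is leading and all later vertices of the $U$-trail have smaller classes.
The vertices $x_i$ for which $\mathcal E_i$ occurs have distinct classes within two adjacent bands, so
\begin{equation}\label{eq:2g}
\sum_i\one\{\mathcal E_i\}\leq2g.
\end{equation}

\smallskip\noindent\emph{Step 1: returns.}
Group the bands into at most $g^2$ \emph{blocks} of $\lceil L/g^3\rceil$ consecutive bands.
For a block $\beta$, let $Q_\beta$ be the $U$-trail up to its first vertex in a block of index at least $\beta+2$.
A \emph{return} for $\beta$ is a path $e=(y_0,\ldots,y_r)$ such that
\begin{itemize}
\item $y_0=x_i$ is a leading vertex of $Q_\beta$ in block $\beta$, and $y_1,\ldots,y_r$ have smaller classes;
\item $y_r\in\{x_0,\ldots,x_{i-1}\}$, and $e$ avoids the part of $Q_\beta$ after $x_i$.
\end{itemize}
A return is \emph{direct} if its interior avoids $Q_\beta$.
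Put
$$\rho_t(e)=\prod_{j<r,\ y_j\in Q_\beta}\frac1{d(y_j)}\prod_{j<r,\ y_j\notin Q_\beta}\frac1{d_t(y_j)},$$
with $\rho_t(e)=0$ if $e$ or $Q_\beta$ meets $A_t$.
Define
$$R_t^\beta=\sum_{e\text{ direct}}\rho_t(e)\qquad\text{and}\qquad C_t^\beta=\sum_{e}\rho_t(e)\,a_t(y_r),$$
and let both be $0$ if $Q_\beta$ does not exist.

Let $\hat\rho_t(e)$ be $\rho_t(e)$ with each factor $1/d_t(y_j)$ replaced by $\one\{\pa(y_j)=y_{j+1}\}$.
It is non-increasing in $t$, and $\rho_t(e)=\E[\hat\rho_t(e)\mid\F_t,Q_\beta]$.
Thus $R_t^\beta$ is a supermartingale in $t$ when $Q_\beta$ is added to the filtration.
Also, the direct returns from $x_i$ are disjoint ways for $\mathcal E_i$ to occur.
So their values $\rho_t$ add up to at most
$$\gamma_{t,i}:=\Pr[\mathcal E_i\mid\F_t,x_0,\ldots,x_i].$$

\smallskip\noindent\emph{Step 2: noisy stages give returns.}
Suppose the path $P\subseteq U$ from $u$ wins in round $t+1$ and contains $Q_\beta$.
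Consider an inner stage in block $\beta$.
Its options start at leading vertices.
To see this, let $s$ be the later checkpoint of the stage, and let $s'$ be the first vertex of $P$ at least two bands beyond $s$, if there is one.
Between $s$ and $s'$ there are at most three gaps between checkpoints, and their sizes add up to more than $g$.
One of them is therefore a stage, and so the stem under consideration lies before $s'$ on $P$.

An option from $x_i$ can meet $P$ again only in $\{x_0,\ldots,x_{i-1}\}$.
If its interior meets $P$, cutting it at the first meeting gives a direct return.
Alternatively, expand $\chi_t(e,P)$ as the sum over $y\in\inn(e)\cap P$ of $a_t(y)\prod_{y'}(1-a_t(y'))$, where $y'$ ranges over the meetings before $y$.
Cutting the option at $y$ then gives a term of $C_t^\beta$.
In both cases, the possible remainders of the option have total probability at most one in $G_t$.
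Hence
\begin{equation}\label{eq:returns}
\sum_{\text{inner stages in }\beta}\ \sum_{\text{options }e}\nu_t(e)\chi_t(e,P)\leq\min\{R_t^\beta,C_t^\beta\}.
\end{equation}

If $P$ violates (T4), at least $g/4$ blocks contain at least $L/(2g^4)$ noisy stages each.
Take the first, the third, and so on up to the 43rd of these, and call them $\beta_1<\cdots<\beta_{22}$.
For large $N$ there is also a 45th, so $P$ contains every $Q_{\beta_j}$.
By~\eqref{eq:returns}, all the values $R_t^{\beta_j}$ and $C_t^{\beta_j}$ are at least
$$\lambda:=\frac{bL}{2g^4}\geq\frac{\sqrt L}{72g^8}\geq2gL^{1/3}.$$

Now fix any blocks $\beta_1,\ldots,\beta_{22}$ with $\beta_{j+1}\geq\beta_j+2$.
Let $\tau_1$ be the first time $t$ with $C_t^{\beta_1}\geq1$.
Let $\tau_{j+1}$ be the first time $t\geq\tau_j$ with $R_t^{\beta_{j+1}}\geq\lambda$.
We have shown that a violation makes $\tau_{22}$ finite for one of at most $g^{44}$ choices of blocks.

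\smallskip\noindent\emph{Step 3: the later blocks.}
Given $\tau_j=t$, $\F_t$, and $Q_{\beta_j}$, the trail continues as a trail in $G_t$.
No vertex of block $\beta_{j+1}$ comes before the last vertex of $Q_{\beta_j}$.
By Step~1 and~\eqref{eq:2g}, the conditional mean of $R_t^{\beta_{j+1}}$ is at most $2g$.
The maximal inequality for non-negative supermartingales gives
\begin{equation}\label{eq:later}
\Pr[\tau_{j+1}<\infty]\leq\frac{2g}\lambda\Pr[\tau_j<\infty]\leq L^{-1/3}\Pr[\tau_j<\infty].
\end{equation}

\smallskip\noindent\emph{Step 4: the first block.}
Summing over the returns for $\beta_1$, let
$$D=\sum_{t=0}^{k-1}D_t,\qquad D_t=\sum_e\hat\rho_{t+1}(e)\big(a_{t+1}(y_r)-a_t(y_r)\big).$$
Since $\hat\rho_t$ is non-increasing and $a_0=0$, we have $C_t^{\beta_1}\leq\E[D\mid\F_t,Q_{\beta_1}]$.
Doob's inequality gives $\Pr[\tau_1<\infty]\leq\E[D]$.

Condition on $\F_t$, and assume $u,v_{t+1}\notin A_t$, since otherwise $D_t=0$.
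Let $q$ refer to $G_t$, and let $\varphi=q(\cdot,v_{t+1})$.
If $\hat\rho_{t+1}(e)>0$, the winning path of any newly infected neighbor of $y_r$ avoids both $e$ and $Q_{\beta_1}$.
The three paths therefore involve parents of different vertices.
Summing over the neighbors and their paths gives
$$\E[D_t\mid\F_t]\leq\E\Big[\sum_e\rho_t(e)\varphi(y_r)\ \Big|\ \F_t\Big].$$
Every return from $x_i$ consists of a direct return, ending at some vertex $z$, followed by a path from $z$ to some $x_j$ with $j<i$.
Let $B_i=\max_z\sum_{j\leq i}q(z,x_j)$ and $M_i=\max_{j\leq i}\varphi(x_j)$.
These are non-decreasing and determined by $x_0,\ldots,x_i$.
By~\eqref{eq:2g},
$$\E[D_t\mid\F_t]\leq\E\Big[\sum_i\gamma_{t,i}B_iM_i\ \Big|\ \F_t\Big]\leq2g\,\E[B_\infty M_\infty\mid\F_t].$$
We always have $B_\infty\leq N$, and Lemma~\ref{lem:overlap} gives $B_\infty=O(L^4)$ except with probability $N^{-10}$.
Integrating Lemma~\ref{lem:max} over $\theta\in[N^{-3},1]$ gives $\E[M_\infty\mid\F_t]\leq N^{-3}+12\varphi(u)\ln N$.
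Finally, $\varphi(u)$ is the conditional probability that $u$ is infected in round $t+1$.
Summing over the rounds,
$$\Pr[\tau_1<\infty]\leq L^6\big(\Pr[u\in A_k]+N^{-2}\big).$$
Applying~\eqref{eq:later} 21 times and summing over the choices of blocks proves the proposition, with the factor $g^{44}/L=o(1)$.
\end{proof}

We can now put the pieces together.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every winning path leaves $U$, is typical, or violates one of (T1)--(T4).
Paths of the first kind contribute at most $8\sigma(S)$ by Proposition~\ref{prop:reduce}.
By Propositions~\ref{prop:reduce} and~\ref{prop:typical}, typical paths contribute at most $2^{O(T\log g)}\sigma(S)/k$ in each round.
Since $\OPT\geq1$, Propositions~\ref{prop:easy}, \ref{prop:inflated}, and~\ref{prop:noisy} show that the remaining paths contribute at most $(1/4+o(1))\OPT$.
Thus $\OPT\leq2^{O(T\log g)}\sigma(S)$, and $T\log g=O(\log N\log\log\log N/\log\log N)$.
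\end{proof}

\begin{remark}
Theorem~\ref{thm:main} fails for directed \LTM{} with general edge weights, as a path similar to one in~\cite{FS} shows.
For $j=1,\ldots,m$, let $y_j$ choose a candidate $u_j$ with probability $1/j$, and $y_{j-1}$ otherwise.
There are no other candidates.
Each $u_j$ infects $y_i$ with probability $1/i$ for $i\geq j$, so its influence is $O(\log m)$.
Repeatedly seeding $u_j$ for the first uninfected $y_j$ infects the whole path with $\sum_j1/j$ seeds in expectation.
With twice that budget, the gap is $\Omega(m/\log^2m)$ on $2m$ vertices.
\end{remark}

\section{Lower Bounds on the Adaptivity Gap}
\label{sect:lower}
In this section, we show that Theorem~\ref{thm:main} is nearly tight, and that no constant bound holds even for plain instances.

\begin{theorem}\label{thm:tight}
For \LTM{} on undirected graphs with full-adoption feedback, vertex weights, and prescribed candidates, there are instances with arbitrarily large total weight $N$ and adaptivity gap $2^{\Omega(\log N/\log\log N)}$.
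\end{theorem}

\begin{theorem}\label{thm:unbounded}
For \LTM{} on undirected graphs with full-adoption feedback, the adaptivity gap of plain instances is unbounded.
This holds even for policies that choose their seeds in two batches.
\end{theorem}

\subsection{Weighted Instances with Prescribed Candidates}
\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Let $r=20m$, and take the nodes of a complete $r$-ary tree of depth $m$, without its edges.
For each internal node $x$ of depth $j$, add $r^j$ \emph{connectors} of $x$, each adjacent to $x$ and to the $r$ successors of $x$ in the tree.
The candidates are the leaves.
The root has weight $W=nr^m$, and every other vertex has weight $1$.
Then $\log N=\Theta(m\log m)$.

The trail of the root steps back from each connector with probability $1/(r+1)$.
So it contains at most $r+1$ connectors in expectation, and at most as many leaves.
By symmetry, every candidate has influence at most $n+W(r+1)/r^m=W(r+2)/r^m$.

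Say that $x$ \emph{points to} its successor $y$ if $\pa(x)$ is a connector of $x$ whose parent is $y$.
The pointers are independent.
Each is missing with probability at most $2/r$, and is otherwise uniform.
Thus the pointers from any node lead to a leaf with probability at least $9/10$.

To \emph{search} a leaf, seed it.
To search an internal node $x$, search its successors in order, and stop once the pointers from $x$ lead to a seed.
The feedback reveals when this happens.
If the pointers from $x$ lead to a leaf, the search succeeds and stops at the successor to which $x$ points.
The expected number of successors searched is therefore at most $(r+1)/2+r/10\leq2r/3$.
Whether a successor is searched is independent of the pointers in its subtree.
By induction, searching the root takes at most $(2r/3)^m$ seeds in expectation.

With $k=\lceil2(2r/3)^m\rceil$, Markov's inequality shows that the root is infected with probability at least $2/5$.
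The gap is at least $2r^m/(5k(r+2))=2^{\Omega(m)}$.
\end{proof}

\subsection{Plain Instances}
The construction above needs its weights and candidates, because the connectors give the tree nodes a large influence of their own.
For plain instances we use cliques.
Suppose a clique has many edges to a larger clique.
Trails leave it quickly, so seeds placed in it are inefficient.
Occasionally, the larger clique becomes almost fully infected while the smaller one survives.
Trails then stay in the smaller clique much longer, and its vertices become good seeds.
This event is rare, so we let each cascade pass through many levels of cliques.

\begin{proof}[Proof of Theorem~\ref{thm:unbounded}]
Fix an integer $\lambda\geq3$.
We choose a number of levels $J$ depending on $\lambda$, and then let an integer $s$ tend to infinity.
Constants in $O,\Omega,\Theta$ may depend on $\lambda$ but not on $J$, and $c_1,c_2>0$ are absolute constants.

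\smallskip\noindent\emph{The graph.}
For $0\leq j\leq J$, let $n_j=s^{2(J+3+j)}$.
Let $e_j=\lambda\sqrt{n_j}$ for $j<J$, and let $e_J=0$.
In a clique of size $n_j$ whose vertices each have $e_j$ outside neighbors, the expected number of vertices that a trail visits before it leaves or closes is
$$\ell_j=\sum_{i\geq0}\prod_{a=1}^i\frac{n_j-a}{n_j-1+e_j}=\Theta(\sqrt{n_j}).$$
For $j<J$, we have $\ell_j\leq1+\sqrt{n_j}/\lambda$.
Adding $o(\sqrt{n_j})$ outside neighbors per vertex lowers this expectation by a factor $1-o(1)$.
The graph is built as follows.
\begin{itemize}
\item Level $j$ consists of cliques of size $n_j$, and level $J$ has one clique.
\item Each clique at level $j\geq1$ has $k_j=\lfloor n_j/(\ell_je_{j-1})\rfloor=\Theta(s)$ cliques directly below it. It is joined to each by a biregular bipartite graph, with degree $e_{j-1}$ on the lower side and $e_{j-1}/s^2$ on the upper side.
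\item Each vertex at level $0$ has $e_0'=s^{J+1}$ pendant leaves below it.
\end{itemize}
A vertex at level $j\geq1$ has $e_j'=k_je_{j-1}/s^2$ neighbors below it.
For every $j$, we have $e_j'=o(\sqrt{n_j})$.
Let $M=e_0'\ell_0=\Theta(s^{2J+4})$, and note that $\ell_j=o(M)$ for every $j$.

\smallskip\noindent\emph{Non-adaptive seeds.}
By~\eqref{eq:reverse}, $\sigma(\{v\})/d(v)$ is the expected sum of $1/d$ over the trail of $v$.
Let $h_j$ be its maximum over level $j$, and let $h_{-1}=1$ and $h_{J+1}=0$.
Conditioning on how the trail leaves its clique gives
$$n_jh_j\leq\ell_j(1+e_j'h_{j-1}+e_jh_{j+1}).$$
Write $\eta_j=n_jh_j$ and $\eta_{-1}=M$.
By the choice of $k_j$, we get $\eta_j\leq\ell_j+\eta_{j-1}+O(\eta_{j+1}/s^2)$.
Hence $\max_j\eta_j\leq(1+o(1))M$.
A pendant leaf has influence at most $1+h_0$.
For large $s$, every vertex therefore has influence at most $2M$.

\smallskip\noindent\emph{The policy.}
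First seed one vertex of the top clique.
Call a clique vertex \emph{marked} if its trail reaches this seed without a downward step.
The feedback reveals the marked vertices, and the marks at a level do not depend on parents at lower levels.
A clique is \emph{saturated} if at least a $1-1/\lambda$ fraction of it is marked.
It is \emph{promising} if at most half of it is marked and the clique above it is saturated.
In the second batch, seed $\sqrt{n_j}$ independent uniform vertices in each promising clique at each level $j$.

A trail started uniformly in a clique at level $j<J$ leaves it upward with probability $p_j=(1+o(1))\ell_je_j/n_j$.
It then enters the next clique at a uniform vertex.
Let $\phi_j$ be the expected marked fraction of a clique at level $j$.
Let $F_j$ be the expected number of leaves whose trails reach that clique without a downward step.
We have
$$\phi_J=(1+o(1))\ell_J/n_J,\qquad\phi_j=p_j\phi_{j+1},\qquad F_0=Mn_0/\ell_0,\qquad F_{j+1}=k_{j+1}p_jF_j.$$
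Since $k_{j+1}p_j=(1+o(1))(\ell_j/n_j)/(\ell_{j+1}/n_{j+1})$, these recurrences give
\begin{equation}\label{eq:flow}
\phi_j\prod_{i>j}k_i=(1+o(1))\frac{\ell_j}{n_j}\qquad\text{and}\qquad F_j=(1+o(1))\frac{Mn_j}{\ell_j}.
\end{equation}

\smallskip\noindent\emph{Promising cliques occur often enough.}
Consider a clique at level $j<J$, and write $z=n_j$ and $w=e_j+e_j'$.
We use the standard estimates
$$\binom zm\frac{m^m(z-m)^{z-m}}{z^z}=\Omega(z^{-1/2})\qquad\text{and}\qquad e^{x-x^2/2a}\leq\Big(1+\frac xa\Big)^a\leq e^x\quad(x\geq0).$$
By Cayley's formula, the trails of exactly $m$ vertices first leave the clique through one given upward edge with probability
$$\binom{z-1}{m-1}\frac{m^{m-2}(z-m-1+w)^{z-m}}{(z-1+w)^z}.$$
This is $\Omega(z^{-5/2})$ when $z/(2\lambda)\leq z-m\leq z/\lambda$.
These events are disjoint for different edges and values of $m$, since $m>z/2$.
They are independent of the marks above, and an expected $\lambda z^{3/2}\phi_{j+1}$ upward edges end at marked vertices.
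So the clique is saturated with probability $\Omega(\phi_{j+1})$.

Similarly, counting rooted forests shows that the trails of exactly $m$ vertices leave the clique at all with probability
$$\binom zm\frac{w(w+m)^{m-1}(z-m-1)^{z-m}}{(z-1+w)^z}.$$
This is $\Omega(1/z)$ for $z/4\leq m\leq z/2$.
Thus, with probability $\Omega(1)$ and independently of the higher levels, at most half of the vertices can be marked.

A clique at level $j\leq J-2$ is therefore promising with probability $\Omega(\phi_{j+2})$, and $\phi_{j+2}\geq\phi_j$.
By~\eqref{eq:flow}, each such level receives $\Omega(1)$ seeds in expectation.
Choose $J$ so that the expected number $K$ of seeds in the second batch is at least $1$ for large $s$.

\smallskip\noindent\emph{Seeds in promising cliques are efficient.}
Condition on the marks in a promising clique of size $z=n_j$ and above it.
Its unmarked vertices form a set $X$ of size at least $z/2$.
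They choose their parents independently and uniformly, excluding the marked vertices of this clique and of the one above.
At most $z(e_j/\lambda+e_j')\leq2z^{3/2}$ of the available edges leave the clique.

A walk started uniformly in $X$ thus leaves $X$ for the first time at any given step with probability at most $9/\sqrt z$.
For $i\leq\sqrt z/40$, it has probability at least $1/2$ of visiting $i+1$ distinct vertices of $X$ and then taking another step inside $X$.
That step closes the trail with probability at least $i/z$.
Sum over $\sqrt z/80\leq i\leq\sqrt z/40$, and note that the $\sqrt z$ seeds hit such a trail with probability at least $1-e^{-1/80}$.
It follows that a trail entering the clique at a uniform vertex closes inside it and meets a seed with probability at least $c_1$.

The entry of a trail from below is independent of the conditioning, and a trail closes in only one clique.
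By~\eqref{eq:flow}, the second batch gains at least $c_1F_j/\sqrt{n_j}\geq c_1\lambda M/2$ leaves per seed.
The policy therefore infects at least $c_1\lambda MK/2$ vertices in expectation, using $1+K\leq2K$ seeds in expectation.

Finally, take $Q$ disjoint copies of the graph and the budget $k=\lceil4KQ\rceil$.
Run the policy on all copies, and stop if the budget runs out.
As $Q\to\infty$, the budget suffices with probability tending to $1$.
Every fixed set of $k$ seeds has influence at most $2Mk$, so the gap is at least $c_2\lambda$ for large $Q$.
Since $\lambda$ was arbitrary, the theorem follows.
\end{proof}

\section{Conclusion and Open Problems}
For \LTM{} on undirected graphs with full-adoption feedback, the adaptivity gap is unbounded but subpolynomial.
The non-adaptive greedy algorithm is always within a subpolynomial factor of the optimal policy.
For plain instances, the same holds for the adaptive greedy policy, since it achieves a $(1-1/e)$ fraction of the non-adaptive optimum~\cite[Theorem~3.5]{CPST}.

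Our upper and lower bounds nearly match only with vertex weights and prescribed candidates.
For plain instances they are far apart, and it is open whether the gap is polylogarithmic.
It is also open whether the gap is constant on regular graphs, and whether the factor $\log\log\log N$ in Theorem~\ref{thm:main} can be removed.
Lastly, our lower bounds use policies designed for their instances.
We do not know whether the greedy adaptivity gap of plain undirected instances is unbounded.

\begin{thebibliography}{99}
\bibitem{AH} G.~de Azevedo and U.~Hennebelle. Adaptivity gaps for influence maximization: Percolation and depletion. arXiv:2611.39973, 2026.
\bibitem{CP} W.~Chen and B.~Peng. On adaptivity gaps of influence maximization under the independent cascade model with full-adoption feedback. In \emph{ISAAC}, 2019.
\bibitem{CPST} W.~Chen, B.~Peng, G.~Schoenebeck, and B.~Tao. Adaptive greedy versus non-adaptive greedy for influence maximization. \emph{Journal of Artificial Intelligence Research}, 74:303--351, 2022.
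\bibitem{DPV} G.~D'Angelo, D.~Poddar, and C.~Vinci. Better bounds on the adaptivity gap of influence maximization under full-adoption feedback. arXiv:2006.15374, 2020.
\bibitem{FS} K.~Fujii and S.~Sakaue. Beyond adaptive submodularity: Approximation guarantees of greedy policy with adaptive submodularity ratio. In \emph{ICML}, 2019.
\bibitem{GK} D.~Golovin and A.~Krause. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. \emph{Journal of Artificial Intelligence Research}, 42:427--486, 2011.
\bibitem{JR} S.~Janson and A.~Ruci\'nski. The infamous upper tail. \emph{Random Structures \& Algorithms}, 20:317--342, 2002.
\bibitem{KKT} D.~Kempe, J.~Kleinberg, and \'E.~Tardos. Maximizing the spread of influence through a social network. In \emph{KDD}, 2003.
\bibitem{Kh} R.~Z. Khas'minskii. On positive solutions of the equation $\mathfrak{A}u+Vu=0$. \emph{Theory of Probability and Its Applications}, 4:309--318, 1959.
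\bibitem{KN} G.~Kozma and S.~Nitzan. A reduction of the $\theta(p_c)=0$ problem to a conjectured inequality. Preprint, 2024.
\bibitem{PC} B.~Peng and W.~Chen. Adaptive influence maximization with myopic feedback. In \emph{NeurIPS}, 2019.
\bibitem{ST} G.~Schoenebeck and B.~Tao. Influence maximization on undirected graphs: Towards closing the $(1-1/e)$ gap. In \emph{EC}, 2019.
\bibitem{STY} G.~Schoenebeck, B.~Tao, and F.-Y. Yu. Limitations of greed: Influence maximization in undirected networks re-visited. arXiv:2002.11679, 2020.
\end{thebibliography}

\end{document}
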